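# A ONE-SUM PROOF OF THE TUBE-CURVATURE ROBUSTNESS BOUND FOR FLOW-MATCHING POLICIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A visual perturbation changes the conditioning of a flow-matching policy, and with it the distribution of sampled actions. Taylor, Yu, and Gao bound this change in Wasserstein-2 distance using clean-trajectory Jacobians and the curvature of the velocity field on recursively defined tubes. Their proof estimates a vector-valued integral remainder and propagates it twice: once to keep the perturbed trajectory in the tubes, and once to obtain the bound. We prove the same theorem, with the same hypotheses and constants, by summing a single chain of scalar inequalities. The left end of the chain telescopes to the prediction error, the right end telescopes to the tube radius, and the middle gives the required estimate. The same sum covers executed actions and yields a sharper bound that is attained by quadratic velocity fields.

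## 1 INTRODUCTION

Many vision-language-action (VLA) policies generate actions by integrating a learned velocity field from random noise. When the image changes, every integration step changes, and later steps can amplify the effects of earlier ones. Taylor, Yu, and Gao (2026, Theorem 1) control the resulting distribution shift by a first-order prediction plus a weighted sum of curvature terms. Theirs is the only proof of this theorem known to us, and it suggests a question: *must the validity of the tubes and the size of the error be established by separate estimates?*

The two tasks look different because they use different weights. The tube radii grow through products of Jacobian norms, whereas the theorem involves the smaller norms of Jacobian products. Taking a norm after each step proves containment but discards the information needed for the theorem. The original proof therefore returns to the vector recursion, solves it, and estimates the solution.

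In this paper, we fix a direction at the last step and pull it back along the clean trajectory. Measured in the pulled-back directions, each increment of the prediction error is exactly the Lagrange remainder of a real function of one variable. That remainder is at most a curvature term, which in turn is at most the corresponding increment of the tube radius. Summing over the steps settles both tasks.

We make two contributions. First, we give this proof in full (Sections 4.1 and 4.2). Second, we read off the executed-action bounds and a refinement that can hold with equality (Section 4.3 and Section 5). The main proof does not depend on the second part.

## 2 RELATED WORK

**Distribution bounds for flow matching.** Flow matching generates samples by following a learned velocity field (Lipman et al., 2023). Benton et al. (2024) bound the Wasserstein-2 error caused by approximating that field. Taylor et al. (2026) treat a change of conditioning in a fixed Euler sampler. The theorem proved here, the tube construction, and the reduction through shared noise are taken from their paper. Our contribution concerns the estimate along each trajectory.

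**Reachable sets and linearization error.** Althoff et al. (2008) enclose nonlinear dynamics by treating Lagrange remainders as bounded inputs, and Fang et al. (2026) compute linearization error bounds for analytic and neural dynamics. Girard & Le Guernic (2008) describe reachable sets of linear systems one direction at a time, using support functions. The closest argument outside the VLA setting is that of Leeman et al. (2023). Their Proposition III.3 gives tight directional bounds for linear time-varying systems. Their Theorem III.1 validates nonlinear error bounds by strong induction on an explicit system response. We also use directional bounds and strong induction, but we do not need to solve for the response.

**Adjoint error analysis.** Pairing local errors with a backward-propagated direction is standard in numerical analysis (Cao & Petzold, 2004). It is the dual form of the classical summation of transported local errors (Hairer et al., 1993). We borrow this device. The additional observation is that the tube recursion telescopes against the norms of the same directions, so containment needs no estimate of its own.

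## 3 PRELIMINARIES

**Euler sampling.** Let $h=1/N$ and $t_k=kh$. For a velocity field $u_t(z\mid c)$ with state $z\in\mathbb R^n$ and finite-dimensional context $c$, set

$$\psi_k(z\mid c)=z+h\,u_{t_k}(z\mid c).$$

The clean trajectory starts at a random $z_0$ and satisfies $z_{k+1}=\psi_k(z_k\mid c)$. Write $J_k^z$ and $J_k^c$ for the state and context Jacobians of $\psi_k$ at $(z_k,c)$, and put

$$T_{k,\ell}=J_{k-1}^z\cdots J_\ell^z\quad(\ell<k),\qquad T_{k,k}=I.$$

**Norms and distances.** Tensors are flattened, so the Frobenius norm becomes the Euclidean norm $\|\cdot\|$. Matrices carry the induced norm $\|\cdot\|_{\rm op}$. We write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$, allowing the value $+\infty$. The distance $W_2(P,Q)$ is the infimum of $\|X-Y\|_{L^2}$ over pairs with $X\sim P$ and $Y\sim Q$.

**Lagrange remainder.** If a real function $g$ is twice differentiable on $[0,1]$, then

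$$g(1)-g(0)-g'(0)=\tfrac12 g''(\xi)\qquad\text{for some }\xi\in(0,1).\tag{1}$$

## 4 ROBUSTNESS BOUND

### 4.1 Shared Noise and Prediction Error

Fix a context displacement $\Delta c$. Run the perturbed sampler $z'_{k+1}=\psi_k(z'_k\mid c+\Delta c)$ from $z'_0=z_0$, and let $P_k$ and $Q_k$ be the laws of $z_k$ and $z'_k$. The displacement, its first-order prediction, and the prediction error are

$$\delta_k=z'_k-z_k,\qquad \hat\delta_k=\sum_{\ell<k}T_{k,\ell+1}J_\ell^c\Delta c,\qquad \varepsilon_k=\delta_k-\hat\delta_k .$$

In particular, $\varepsilon_0=0$ and $\hat\delta_{k+1}=J_k^z\hat\delta_k+J_k^c\Delta c$. Since $(z_k,z'_k)$ couples $P_k$ and $Q_k$,

$$W_2(P_k,Q_k)\le\|\delta_k\|_{L^2}\le\|\hat\delta_k\|_{L^2}+\|\varepsilon_k\|_{L^2}.\tag{2}$$

### 4.2 Bounding the Prediction Error

**Tubes and curvature.** The tube at step $k$ consists of the points $(z_k+sd,\,c+s\Delta c)$ with $s\in[0,1]$ and $\|d-\hat\delta_k\|\le r_k$. Its radius and curvature are defined from $r_0=0$ by

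$$\overline M_k=\sup_{\substack{s\in[0,1]\\ \|d-\hat\delta_k\|\le r_k}}\big\|\nabla^2u_{t_k}(z_k+sd\mid c+s\Delta c)[(d,\Delta c),(d,\Delta c)]\big\|,\tag{3}$$

$$r_{k+1}=\|J_k^z\|_{\rm op}\,r_k+\tfrac h2\overline M_k.\tag{4}$$

Here $\nabla^2$ is the second derivative in state and context jointly.

**One telescoping sum.** Fix $z_0$ such that each $u_{t_\ell}$ is $C^2$ near its tube and each $\overline M_\ell$ is finite. We use strong induction on $k\le N$, assuming that $\|\varepsilon_\ell\|\le r_\ell$ for all $\ell<k$. For $k=0$ this assumes nothing.

Take any row vector $p$ and put $p_\ell=pT_{k,\ell}$, so that $p_k=p$ and $p_\ell=p_{\ell+1}J_\ell^z$. For $\ell<k$, the real function

$$g(s)=p_{\ell+1}\,\psi_\ell(z_\ell+s\delta_\ell\mid c+s\Delta c)$$

satisfies $g(1)-g(0)=p_{\ell+1}\delta_{\ell+1}$ and

$$g'(0)=p_{\ell+1}(J_\ell^z\delta_\ell+J_\ell^c\Delta c)=p_\ell\varepsilon_\ell+p_{\ell+1}\hat\delta_{\ell+1}.$$

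Hence (1) gives

$$\boxed{\;p_{\ell+1}\varepsilon_{\ell+1}-p_\ell\varepsilon_\ell=\tfrac12g''(\xi)\;\le\;\tfrac h2\|p_{\ell+1}\|\,\overline M_\ell\;\le\;\|p_{\ell+1}\|\,r_{\ell+1}-\|p_\ell\|\,r_\ell.\;}\tag{5}$$

The first inequality is Cauchy–Schwarz, since $\|\varepsilon_\ell\|\le r_\ell$ permits $d=\delta_\ell$ in (3). The second is (4) multiplied by $\|p_{\ell+1}\|$, together with $\|p_\ell\|\le\|p_{\ell+1}\|\,\|J_\ell^z\|_{\rm op}$.

Sum over $\ell<k$. Both ends telescope, and $\varepsilon_0=0$ and $r_0=0$, so

$$p\,\varepsilon_k\;\le\;\frac h2\sum_{\ell<k}\|pT_{k,\ell+1}\|\,\overline M_\ell\;\le\;\|p\|\,r_k.\tag{6}$$

A unit $p$ with $p\varepsilon_k=\|\varepsilon_k\|$ gives $\|\varepsilon_k\|\le r_k$, which closes the induction. Thus (6) holds for every $p$ and every $k\le N$.

**Theorem 1 (Taylor, Yu, and Gao, 2026)** *Assume that, almost surely, each $u_{t_\ell}$ with $\ell<N$ is $C^2$ on a neighborhood of its tube and $\overline M_\ell<\infty$. Let the laws $P_k$ and $Q_k$ have finite second moments. Then, for all $k\le N$,*

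$$W_2(P_k,Q_k)\le\big(\mathbb E\|\hat\delta_k\|^2\big)^{1/2}+\frac h2\Bigg(\mathbb E\bigg[\Big(\sum_{\ell=0}^{k-1}\|T_{k,\ell+1}\|_{\rm op}\,\overline M_\ell\Big)^2\bigg]\Bigg)^{1/2}.\tag{7}$$

*Proof.* With the same unit $p$, the first inequality in (6) gives $\|\varepsilon_k\|\le\frac h2\sum_{\ell<k}\|T_{k,\ell+1}\|_{\rm op}\overline M_\ell$ almost surely. Insert this in (2). $\square$

The expectations in (7) are taken over $z_0$. The integrands are measurable: after writing $d=\hat\delta_k+r_kw$ with $\|w\|\le1$, continuity lets us restrict (3) to a fixed countable dense set of pairs $(s,w)$.

### 4.3 From Flow States to Executed Actions

Let the matrix $S$ select the executed coordinates. Let $P$ and $Q$ be the laws of $Sz_N$ and $Sz'_N$, and for a fixed vector $m$ let $Q-m$ be the law of $Sz'_N-m$. Because (6) holds in every direction, it already applies to these coordinates. Maximizing over unit row vectors $q$, define

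$$\beta=\max_{\|q\|=1}\Big\{q(S\hat\delta_N-m)+\frac h2\sum_{\ell<N}\|qST_{N,\ell+1}\|\,\overline M_\ell\Big\}.\tag{8}$$

**Corollary 1 (Executed-action bound with a common direction)** *Under the hypotheses of Theorem 1,*

$$W_2(P,Q-m)\le\|\beta\|_{L^2}\le\|S\hat\delta_N-m\|_{L^2}+\frac h2\Big\|\sum_{\ell<N}\|ST_{N,\ell+1}\|_{\rm op}\,\overline M_\ell\Big\|_{L^2}.\tag{9}$$

Appendix A.1.1 contains the proof. For $m=0$ and $m=\mathbb E[S\hat\delta_N]$, the right side of (9) gives the budgets $B$ and $b$ that Taylor et al. (2026, equations 18 and 23) use in their retention bounds.

## 5 RESULTS AND ANALYSIS

**Comparison of the proofs.** Table 1 lists the steps of the original argument and their replacements. That argument is already short and elementary, and we keep its coupling step. The saving lies in the deterministic part, where an integral estimate and two separate propagations become the single chain (5).

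Table 1: Steps in the two proofs. Equation numbers in the middle column refer to Taylor et al. (2026).

| Task | Original proof | This proof |
|---|---|---|
| Local error | Vector integral remainder and its norm estimate (26, 27) | Scalar Lagrange remainder |
| Accumulated error | Solve the vector recursion, then bound each term (30, 31) | Sum (5) |
| Tube containment | Separate propagation of norms (28, 29) | Right end of the same sum |
| Executed actions | Apply $S$ to the solved recursion and estimate again | Take $p=qS$ in the same sum |

**Sharpness.** The middle bound in (9) makes all terms share one direction, whereas the right side lets each term choose its own. For Jacobians and curvature values that do not depend on the noise, no smaller bound can be deduced from those data.

**Proposition 1 (Attainment by quadratic fields)** *Prescribe $S$, $m$, matrices $A_\ell\in\mathbb R^{n\times n}$, vectors $b_\ell\in\mathbb R^n$, and numbers $\mu_\ell\ge0$ for $\ell<N$. Let $z_0$ have finite second moment. There are velocity fields of degree at most two, with scalar context $c=0$ and $\Delta c=1$, such that*

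$$J_\ell^z=A_\ell,\qquad J_\ell^c\Delta c=b_\ell,\qquad \overline M_\ell=\mu_\ell,\qquad W_2(P,Q-m)=\beta.$$

The construction appears in Appendix A.1.2.

The improvement over (7) can be strict. Take $N=n=2$, $S=A_0=I$, $m=b_0=0$, $A_1=\operatorname{diag}(1,0)$, $b_1=(0,1)^\top$, $\mu_0=4$, and $\mu_1=0$. Then $\beta=\max_{\|q\|=1}(q_2+|q_1|)=\sqrt2$, while (7) gives $2$.

## 6 CONCLUSION AND FUTURE WORK

Along a pulled-back direction, each curvature term lies between an increment of the prediction error and an increment of the tube radius. Summing this comparison proves the tube-curvature bound at full strength, together with the containment on which it depends. We have not measured how much the refinement (8) gains on trained policies. That evaluation, and certified computation of the suprema in (3), are left for future work.

## AI USE STATEMENT

An AI model developed the proofs and wrote this paper. The proofs have not been machine-verified.

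## REPRODUCIBILITY STATEMENT

No data or numerical computations are used. Theorem 1 is proved entirely in Sections 4.1 and 4.2, and the remaining proofs are in Appendix A.1.

## A APPENDIX

### A.1 Proofs

#### A.1.1 Proof of Corollary 1

Fix $z_0$ for which (6) holds. For a unit row vector $q$, apply (6) with $k=N$ and $p=qS$, and add $q(S\hat\delta_N-m)$ to its first inequality. This gives $q(S\delta_N-m)\le\beta$. Maximizing over $q$ yields $\|S\delta_N-m\|\le\beta$, so the coupling $(Sz_N,Sz'_N-m)$ proves the first inequality in (9).

For the second inequality, maximize each term of (8) separately and apply the triangle inequality in $L^2$. $\square$

#### A.1.2 Proof of Proposition 1

The prescribed data determine $T_{N,\ell}$, $\hat\delta_N$, and $\beta$. Let $q$ attain the maximum in (8), and put $p_\ell=qST_{N,\ell}$. Choose unit vectors $v_\ell$ with $p_{\ell+1}v_\ell=\|p_{\ell+1}\|$. For scalar context $y$, define

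$$u_{t_\ell}(z\mid y)=h^{-1}\big((A_\ell-I)z+y\,b_\ell\big)+\tfrac12\mu_\ell\,y^2v_\ell .$$

At $y=0$, the Jacobians of $\psi_\ell$ are $A_\ell$ and $b_\ell$. The second derivative of $u_{t_\ell}$ in any direction $(d,1)$ equals $\mu_\ell v_\ell$ everywhere, so $\overline M_\ell=\mu_\ell$. Both samplers are affine in $z_0$, so their states have finite second moments.

For these fields, $g''\equiv h\|p_{\ell+1}\|\mu_\ell$. The first inequality in (5), and hence the first in (6), is therefore an equality for $k=N$ and $p=qS$. It follows that $q(S\delta_N-m)=\beta$ for every $z_0$. Any coupling $(X,Y)$ of $P$ and $Q-m$ then satisfies

$$\|Y-X\|_{L^2}\ge q(\mathbb EY-\mathbb EX)=\mathbb E\big[q(S\delta_N-m)\big]=\beta .$$

Thus $W_2(P,Q-m)\ge\beta$, and Corollary 1 gives the reverse inequality. $\square$
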